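# Qualitative Multi-Armed Bandits: A Fixed-Threshold Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of the two main results of Szörényi, Busa-Fekete, Weng and Hüllermeier (2015) on bandits with ordinal rewards: the sample complexity of QPAC and the logarithmic regret of QUCB. Both proofs compare rewards with thresholds fixed before any sample is drawn, so the only concentration result needed is Hoeffding's inequality for coin tosses. The algorithms and their confidence radii are unchanged, and the reward distributions are arbitrary. For QUCB, the shorter argument also gives a stronger bound.

## 1. Introduction

In a stochastic multi-armed bandit problem, a learner repeatedly samples one of $K$ unknown reward distributions, called arms. If the rewards are grades on an ordinal scale, their mean is undefined, but their quantiles still make sense. Szörényi et al. (2015) based two algorithms on this observation. QPAC identifies an arm whose $\tau$-quantile is nearly the highest, and QUCB minimizes a cumulative regret defined through that quantile.

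Their analysis controls each empirical distribution function at all points at once, using the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with the sharp constant of Massart (1990). We show that one well-chosen point per arm suffices, and that choosing it first also shortens the deterministic part of each proof.

For QPAC, discarding and selecting an arm turn out to be the same test, evaluated at two offsets. One threshold then shows both that a poor arm is never selected and that it is discarded early. For QUCB, one threshold serves all arms. The two separate analyses of the original proof, with their eleven displayed lines of indicator bounds, are replaced by two short chains of inequalities.

Section 2 discusses earlier proofs and Section 3 fixes the setting. The finite and infinite horizon results are stated in Sections 4 and 5, and proved in full in Appendices A and B.

## 2. Related Work

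The closest work is Szörényi et al. (2015), to whom the model, both algorithms and both original bounds are due. Their footnote 3 and Appendix C already note that Chernoff–Hoeffding bounds can replace DKW. That variant keeps the whole argument, applies a tail bound at six separate steps of the QPAC proof, and pays with worse constants. The proof below uses two one-sided bounds per arm and round, which is exactly what the original radius allows.

Later papers on quantile identification study other algorithms. David & Shimkin (2016) sharpen the dependence on $\tau$. Howard & Ramdas (2022) obtain iterated-logarithm bounds for an LUCB-type method, using a time-uniform version of DKW. Nikolakakis et al. (2021) analyze exact identification with Hoeffding's inequality, under a different elimination rule and gap. Lau & Scarlett (2025) consider one-bit feedback. The regret bounds of Torossian et al. (2019) and Du & Xu (2026) concern numerical differences between quantiles and assume densities. We know of no later proof of the two theorems considered here.

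Several ingredients of our proofs are standard. Bounding a sample quantile by a binomial tail (Proposition 1) is classical; see Darling & Robbins (1967) and several of the papers above. The outline of the elimination argument comes from Even-Dar et al. (2002), and the counting of pulls in Appendix B from Auer et al. (2002). Our contribution is the choice of thresholds and the merging of cases that it permits.

## 3. Qualitative Multi-Armed Bandits

There are $K\ge2$ arms $X_1,\dots,X_K$ with values in a complete totally ordered set $(L,\preceq)$. As in the original paper, $L$ is a set of reals with the usual order. If $L$ lacks a least element $\bot$ or a greatest element $\top$, we adjoin it with probability zero. Every subset of $L$ then has an infimum, with $\inf\emptyset=\top$.

The $j$-th pull of arm $k$ returns $X_{k,j}$, an independent copy of $X_k$. All these variables are drawn in advance, so the first $m$ samples of an arm are defined even if the learner never sees them.

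### 3.1. Empirical CDF and Quantile Function

For $x\in L$ and $a\in\mathbb R$, let

$$F_k(x)=\mathbf P[X_k\preceq x],\qquad p_k(x)=\mathbf P[X_k\prec x],\qquad Q_k(a)=\inf\{x\in L: a\le F_k(x)\}.$$

Thus $Q_k$ is nondecreasing, equals $\bot$ for $a\le0$, and equals $\top$ for $a>1$. We write $\widehat F_{k,m},\widehat p_{k,m},\widehat Q_{k,m}$ for the same functions of the empirical distribution of $X_{k,1},\dots,X_{k,m}$.

Continuity of probability along monotone sequences gives

$$F_k(\inf S)=\inf_{x\in S}F_k(x),\qquad \mathbf P[X_k\in D]=\sup_{x\in D}F_k(x)\tag{1}$$

for every nonempty $S\subseteq L$ and every downward closed $D\subseteq L$. An empty supremum of numbers is $0$ throughout. In particular,

$$F_k(Q_k(a))\ge a\ \text{ for }a\le1,\qquad p_k(Q_k(a))\le a\ \text{ for }a\ge0.\tag{2}$$

These facts hold for empirical distributions too.

We use one external result (Hoeffding, 1963). If $\bar Z$ is the average of $m$ independent Bernoulli variables of mean $\mu$, and $c>0$, then each of the events $\{\bar Z\ge\mu+c\}$ and $\{\bar Z\le\mu-c\}$ has probability at most $e^{-2mc^2}$.

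**Proposition 1.** *Fix $k$, $m\ge1$, $a\in\mathbb R$ and $c>0$. Each of the two inequalities*

$$\widehat Q_{k,m}(a-c)\preceq Q_k(a)\preceq\widehat Q_{k,m}(a+c)$$

*fails with probability at most $e^{-2mc^2}$.*

*Proof.* Drop the indices and put $x=Q(a)$. If the left inequality fails, then $x\ne\top$, so $a\le1$, and by (2)

$$\widehat F(x)<a-c\le F(x)-c.$$

If the right one fails, then $x\ne\bot$ and $\widehat Q(a+c)\ne\top$, so $0<a<a+c\le1$, and by (2)

$$\widehat p(x)\ge\widehat F(\widehat Q(a+c))\ge a+c\ge p(x)+c.$$

Since $x$ is not random, Hoeffding's inequality applies in both cases. □

## 4. Finite Horizon: A PAC Algorithm

Fix $\tau\in[0,1]$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and let $x^*=\max_kQ_k(\tau)$.

**Definition 1.** *The set of $(\epsilon,\tau)$-optimal arms is $\mathcal K_{\epsilon,\tau}=\{k: Q_k(\tau+\epsilon)\succeq x^*\}$. We call these arms* good *and the others* bad.

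Any arm attaining $x^*$ is good. The task is to return a good arm with probability at least $1-\delta$.

### 4.1. The QPAC Algorithm

QPAC uses the radius

$$c_t=\sqrt{\frac1{2t}\ln\frac{\pi^2Kt^2}{3\delta}}.$$

Let $\mathcal A_t$ be the set of arms active at the start of round $t$. For a real offset $u$, say that arm $k$ is *beaten at $u$* in round $t$ if

$$\widehat Q_{k,t}(\tau+\epsilon+u)\prec\max_{h\in\mathcal A_t}\widehat Q_{h,t}(\tau-u).\tag{3}$$

An arm beaten at $u$ is also beaten at every smaller offset.

**Algorithm 1** (QPAC). Start with all arms active. In round $t=1,2,\dots$:

1. Pull every arm of $\mathcal A_t$ once.
2. Discard the arms that are beaten at $c_t$.
3. If some arm of $\mathcal A_t$ is not beaten at $-c_t$, return such an arm and stop.

Steps 2 and 3 are exactly the tests in lines 9 and 11 of the original pseudocode.

### 4.2. Analysis

The gap of arm $k$ is defined by the population version of (3):

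$$\Delta_k^\epsilon=\sup S_k,\qquad S_k=\Big\{u\in[0,1]: Q_k(\tau+\epsilon+u)\prec\max_{h\in\mathcal K_{\epsilon,\tau}}Q_h(\tau-u)\Big\}.$$

We write $\vee$ for the maximum.

**Theorem 1** (Szörényi et al., 2015, Theorem 1). *With probability at least $1-\delta$, QPAC returns an $(\epsilon,\tau)$-optimal arm and its total number of pulls is*

$$\mathcal O\left(\sum_{k=1}^K\frac1{(\epsilon\vee\Delta_k^\epsilon)^2}\log\frac K{(\epsilon\vee\Delta_k^\epsilon)\,\delta}\right).$$

Appendix A contains the proof.

**Remark 1.** *The threshold for a good arm is $x^*$. The threshold for a bad arm is a quantile of a good arm that witnesses its gap. It shows that the bad arm is beaten at an offset of at least $\Delta_k^\epsilon/2-c_t$, which settles steps 2 and 3 together.*

## 5. Infinite Horizon

Here a reward counts as a success if it belongs to

$$L_\tau=\big\{x\in L: x\succeq\max_kQ_k(\tau')\text{ for some }\tau'\in(\tau,1]\big\}.$$

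We take $\tau\in[0,1)$, since for $\tau=1$ this set is empty and there is no regret. By (2), for $\tau'\le1$ the relation $x\succeq Q_k(\tau')$ is equivalent to $F_k(x)\ge\tau'$. Hence

$$L_\tau=\{x\in L: F_k(x)>\tau\text{ for all }k\}.\tag{4}$$

This set is upward closed and contains $\top$.

Let $q_k=\mathbf P[X_k\notin L_\tau]$, let $k^*$ minimize $q_k$, and put $\rho_k=q_k-q_{k^*}$. If $T_n(k)$ counts the pulls of arm $k$ in the first $n$ rounds, the expected cumulative regret is

$$R_n=\sum_k\rho_k\,\mathbf E[T_n(k)].$$

### 5.1. Algorithm QUCB

When the round $t$ is understood, $\widehat F_k,\widehat p_k,\widehat Q_k$ refer to the $T_{t-1}(k)$ samples of arm $k$ seen so far, and

$$r_k=\sqrt{2\ln(t-1)/T_{t-1}(k)}.$$

**Algorithm 2** (QUCB). Pull each arm once. In round $t=K+1,K+2,\dots$:

1. Compute $\widehat x=\max_k\widehat Q_k(\tau+r_k)$.
2. Pull an arm minimizing $\widehat p_k(\widehat x)-r_k$.

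Our threshold is $z=\inf L_\tau$. With $\Delta_0=\min_jF_j(z)-\tau$, the gaps of Szörényi et al. are

$$\Delta_k=\begin{cases}q_k-\tau&\text{if }q_k>\tau,\\ \min(\rho_k,\Delta_0)&\text{if }q_k\le\tau.\end{cases}$$

We work instead with the single expression

$$\Gamma_k=\min\big(\rho_k,\;F_k(z)-\tau\big).$$

**Theorem 2.** *Every arm with $\rho_k>0$ satisfies $\Gamma_k\ge\Delta_k>0$, and QUCB has regret*

$$R_n\le\sum_{k:\rho_k>0}\rho_k\left(\frac{8\ln n}{\Gamma_k^2}+2\right).$$

*In particular, $R_n=\mathcal O\big(\sum_{k:\Delta_k>0}\rho_k\Delta_k^{-2}\log n\big)$, which is Theorem 2 of Szörényi et al. (2015).*

Appendix B contains the proof. The improvement from $\Delta_k$ to $\Gamma_k$ can be arbitrarily large.

**Example 1.** *Take $L=\{0,1\}$, $\tau=1/2$, and two arms with $\mathbf P[X_1=0]=1/4$ and $\mathbf P[X_2=0]=1/2+\eta$, where $0<\eta<1/4$. Then $\Delta_2=\eta$, while $\Gamma_2=\rho_2=1/4+\eta$. The original bound has order $\eta^{-2}\log n$, whereas Theorem 2 gives $R_n\le32\ln n+1$.*

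## 6. Conclusion

The guarantees for QPAC and QUCB depend only on a few coin-tossing estimates per arm. Fixing their thresholds in advance removes the need for a uniform confidence band without changing either algorithm. It also merges the selection and elimination arguments for QPAC, and lets one argument bound the pulls of every suboptimal arm of QUCB.

---

# Supplementary Material

## A. Analysis of QPAC

*Proof of Theorem 1.* The set $S_k$ is empty if $k$ is good and contains $0$ if $k$ is bad. For good $k$, put $d_k=0$. For bad $k$, fix $d_k\in S_k$ with $d_k\ge\Delta_k^\epsilon/2$, and a good arm $h(k)$ attaining the maximum in the definition of $S_k$ at $u=d_k$. Then

$$\begin{aligned}
&Q_k(\tau)\preceq x^*\preceq Q_k(\tau+\epsilon)&&(k\text{ good}),\\
&Q_k(\tau+\epsilon+d_k)\prec y_k:=Q_{h(k)}(\tau-d_k)\preceq x^*&&(k\text{ bad}).
\end{aligned}$$

Each arm contributes two quantiles to this display. Apply one side of Proposition 1 to each of them. Outside an event of probability at most

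$$2K\sum_{t\ge1}e^{-2tc_t^2}=2K\sum_{t\ge1}\frac{3\delta}{\pi^2Kt^2}=\delta,$$

we have, for all $t\ge1$,

$$\widehat Q_{k,t}(\tau-c_t)\preceq x^*\preceq\widehat Q_{k,t}(\tau+\epsilon+c_t)\qquad(k\text{ good}),\tag{5}$$

$$\widehat Q_{k,t}(\tau+\epsilon+d_k-c_t)\prec y_k\preceq\widehat Q_{h(k),t}(\tau-d_k+c_t)\qquad(k\text{ bad}).\tag{6}$$

Assume (5) and (6). Their left halves give $\widehat Q_{k,t}(\tau-c_t)\preceq x^*$ for every arm. By the right half of (5), no good arm is ever beaten at $c_t$, so all good arms stay active.

For bad $k$, the arm $h(k)$ is therefore active, and (6) says that $k$ is beaten at $d_k-c_t$. This offset is always at least $-c_t$, so $k$ is never returned. It is at least $c_t$ once $2c_t\le d_k$, and then $k$ is discarded.

Once $2c_t\le\epsilon$, an active arm maximizing $\widehat Q_{k,t}(\tau+c_t)$ is not beaten at $-c_t$, and the algorithm stops. Hence a good arm is returned, and no arm $k$ is pulled after a round $t$ with $2c_t\le\gamma_k:=\epsilon\vee d_k$.

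It remains to solve this inequality, which reads $t\ge2\gamma_k^{-2}\ln\frac{\pi^2Kt^2}{3\delta}$. By $\ln v\le v-1$ at $v=\gamma_k^2t/8$, its right side is at most $t/2+2\gamma_k^{-2}\ln\frac{29K}{\delta\gamma_k^4}$. Arm $k$ is thus pulled at most

$$\left\lceil\frac4{\gamma_k^2}\ln\frac{29K}{\delta\gamma_k^4}\right\rceil$$

times. Since $\gamma_k\ge(\epsilon\vee\Delta_k^\epsilon)/2$, summing over $k$ proves the theorem. □

## B. Analysis of QUCB

*Proof of Theorem 2.* Let $D=L\setminus L_\tau$, and fix an arm $k$ with $\rho_k>0$.

**The gaps.** By (4), $D$ is the union of the $K$ sets $\{x:F_j(x)\le\tau\}$. These are downward closed, hence nested, so $D$ equals one of them. By (1), the corresponding arm has $q_j\le\tau$, and so $q_{k^*}\le\tau$. For every arm $j$, (1) and (4) give $F_j(z)\ge\tau$. Also $F_j(z)\ge q_j$, because each element of $D$ is a lower bound of $L_\tau$.

If $q_k>\tau$, these facts give $\Gamma_k\ge q_k-\tau=\Delta_k>0$. Otherwise $q_{k^*}<\tau\le F_{k^*}(z)$, which forces $z\notin D$. Then $\Delta_0>0$ by (4), and again $\Gamma_k\ge\Delta_k>0$.

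**One round.** Consider a round $t>K$, and let $\widehat q_j$ be the fraction of the samples of arm $j$ seen so far that lie in $D$. Suppose that

$$\widehat q_{k^*}<q_{k^*}+r_{k^*},\qquad\widehat q_k>q_k-r_k,\qquad\widehat F_k(z)>F_k(z)-r_k,\tag{7}$$

and that arm $k$ is pulled. We claim that $\Gamma_k<2r_k$.

The point $w=\widehat Q_{k^*}(\tau+r_{k^*})$ either equals $\top$ or satisfies $\widehat F_{k^*}(w)\ge\tau+r_{k^*}>\widehat q_{k^*}$, by (2) and (7). In both cases $w\notin D$. As $\widehat x\succeq w$, we get $\widehat x\in L_\tau$, and so $\widehat x\succeq z$.

If $\widehat x=z$, then $D=\{x:x\prec\widehat x\}$, so $\widehat p_j(\widehat x)=\widehat q_j$ for every $j$. Comparing $k$ with $k^*$ in step 2 of QUCB gives

$$q_k-2r_k<\widehat q_k-r_k\le\widehat q_{k^*}-r_{k^*}<q_{k^*}.$$

If $\widehat x\succ z$, compare $k$ with an arm $j$ for which $\widehat x=\widehat Q_j(\tau+r_j)$. Using (2) in the last step,

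$$F_k(z)-2r_k<\widehat F_k(z)-r_k\le\widehat p_k(\widehat x)-r_k\le\widehat p_j(\widehat x)-r_j\le\tau.$$

Either chain proves the claim.

**Counting.** For $t\le n$, the inequality $\Gamma_k<2r_k$ implies $1\le T_{t-1}(k)<8\ln n/\Gamma_k^2$. Each pull raises this count by one, so at most $8\ln n/\Gamma_k^2$ pulls of $k$ occur in rounds where (7) holds.

For a fixed sample size, each inequality in (7) fails with probability at most $(t-1)^{-4}$, by Hoeffding's inequality. There are at most $t-1$ possible sample sizes, so (7) fails in round $t$ with probability at most $3(t-1)^{-3}$. Adding the initial pull,

$$\mathbf E[T_n(k)]\le1+\frac{8\ln n}{\Gamma_k^2}+3\sum_{t\ge3}(t-1)^{-3}\le\frac{8\ln n}{\Gamma_k^2}+2.$$

Multiplying by $\rho_k$ and summing over $k$ completes the proof. □
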